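\documentclass{article}

\usepackage{amsmath,amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ISE}{\operatorname{ISE}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Averaging arbitrarily many density kernel estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We construct a linear combination of compactly supported kernel estimators whose integrated square error is equivalent to that of the best combination for the observed sample. The number of estimators and the size of the weights are unlimited, and the bandwidths may depend on the data in any way, provided the largest one is $o_p(1/\log n)$. The density only has to be bounded, with some positive Sobolev regularity. Minimax lower bounds show that the condition on the bandwidths is sharp and that the result does not extend to the Gaussian kernel.
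\end{abstract}

\section{Introduction}

The accuracy of a density kernel estimator is governed by its bandwidth, and the available selection rules often disagree. Rather than choosing between the resulting estimators, one can combine them linearly. The benchmark is then the oracle, that is, the combination with the smallest integrated square error (ISE) on the sample at hand.

Chernova, Lavancier and Rochet \cite[Theorem 3.1]{CLR18} obtain the efficiency of this oracle without splitting the sample. They consider a twice differentiable density, a smooth kernel with compact support, an invertible error matrix and a fixed number $k$ of bandwidths, each within $o_p(n^{-2/5})$ of a deterministic sequence of order $n^{-1/5}$. They also remark that $k$ could grow slowly, for instance logarithmically. With sample splitting, \cite{RT07} compete with the combinations of estimators built on the training sample. Their remainder is of order $k$ over the size of the validation sample, which is optimal for general dictionaries but is negligible against $n^{-4/5}$ only if $k=o(n^{1/5})$. Other exact oracle inequalities concern a single bandwidth (\cite{Sto84}), a finite list of kernels (\cite{LMR16}), or kernels whose Fourier transform is monotone or constant on blocks (\cite{Dal05,Rig06,Efr08}). In Gaussian models, remainders that do not involve the number of candidates are known for the best of a family of ordered smoothers (\cite{BY19}) and for convolution filters under a norm constraint (\cite{HJNO18}). None of these results covers an oracle that chooses an unlimited number of unbounded signed weights with knowledge of both the density and the sample.

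We show in this article that such an oracle can be matched. The conclusion of \cite{CLR18} holds, for suitably estimated weights, with no condition on $k$, no invertibility assumption, no smoothness of the kernel, and for any bounded density in a Sobolev space of positive order. The only requirement on the bandwidths is $\max_i h_i=o_p(1/\log n)$. The reason is that a combination of kernels supported in $[-h,h]$ is again supported in $[-h,h]$, and that the error can be controlled over this entire vector space, as established in Section~\ref{sec:facts}. The estimator is defined in Section~\ref{sec:averaging}, where we prove its efficiency and bound the error term. Section~\ref{sec:lower} shows that the scale $1/\log n$ is sharp in the minimax sense. It also identifies the price of averaging: for two derivatives and bandwidths at most of order $n^{-1/5}$, it is $n^{-49/50}$ up to a logarithmic factor.

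\section{Some facts on compactly supported kernels}\label{sec:facts}

We observe independent real random variables $X_1,\dots,X_n$, $n\geq3$, with a common density $f$ such that
\begin{equation}\tag{\textbf{H}$_f$}\label{Hf} \Vert f\Vert_\infty\leq M.\end{equation}
We write $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_I$ for the norms of $L^2(\R)$ and $L^2(I)$, and $\F u(t)=\int e^{itx}u(x)dx$. Let
$$\ph=\F f,\qquad \ph_n(t)=\frac1n\sum_{i=1}^ne^{itX_i},\qquad Z=\ph_n-\ph,$$
and note that $\Vert\ph\Vert^2\leq2\pi M$. In this section, $c$ and $C$ are positive constants that depend on $M$ only and may change from line to line.

Let $\LL_h$ be the space of real square integrable functions vanishing outside $[-h,h]$. To $L\in\LL_h$ we associate $m=\F L$ and the estimator
$$\hat f[L](x)=\frac1n\sum_{i=1}^nL(x-X_i),\qquad \ISE(\hat f[L])=\Vert\hat f[L]-f\Vert^2=\frac1{2\pi}\Vert m\ph_n-\ph\Vert^2.$$
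The function $m$ is entire, of exponential type at most $h$. We shall use Bernstein's inequality (\cite[Chapter 11]{Boa54}): if $G$ is entire of exponential type at most $a$, and is bounded or square integrable on $\R$, then the corresponding norm of $G'$ is at most $a$ times that of $G$.

The main difficulty with unbounded weights is that $L$ may be huge while its translates by the observations almost cancel. The first proposition limits this cancellation. Its proof adapts the geometric mean argument of Szeg\H{o}'s theorem in prediction theory.

\begin{proposition}\label{prop:cancel}
Under \eqref{Hf}, with probability at least $1-C/n$,
$$|m(t)|\leq Cn^9(1+|t|)^{16}\,\Vert m\ph_n\Vert\qquad\text{for all } L\in\LL_1\text{ and } t\in\R.$$
\end{proposition}

\begin{proof}
Let $I$ be an interval of length one and $0<v\leq1$. For $y\neq0$, the set $\{t\in I:|e^{ity}-1|\leq2v\}$ has measure at most $v(1+2\pi/|y|)$. The density of $X_1-X_2$ is bounded by $M$. Treating separately the event $|X_1-X_2|\leq\sqrt v$, we get
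$$\int_I\PP\big(|e^{itX_1}-e^{itX_2}|\leq2v\big)dt\leq C\sqrt v.$$
For every $z\in\mathbb C$, the integrand is at least $\PP(|e^{itX_1}-z|\leq v)^2$. Conditioning on $X_2,\dots,X_n$ and using the Cauchy--Schwarz inequality therefore gives $\int_I\PP(|n\ph_n(t)|\leq v)dt\leq Cv^{1/4}$. Hence $\E\int_I|n\ph_n|^{-1/8}\leq C$ uniformly in $I$. By Markov's inequality, with probability at least $1-C/n$,
\begin{equation}\label{eq:small}\int|\ph_n(t)|^{-1/8}\frac{dt}{1+t^2}\leq n^{9/8}.\end{equation}

Assume \eqref{eq:small} and let $\omega_x(dt)=\pi^{-1}(1+(t-x)^2)^{-1}dt$. The functions $e^{iz}m(z)$ and $e^{-iz}m(z)$ are bounded and holomorphic in the upper and lower half-planes respectively, so the Poisson--Jensen inequality yields $\log|m(x\pm i)|\leq1+\int\log|m|\,d\omega_x$. We write $|m|=|m\ph_n|\,|\ph_n|^{-1}$ and apply Jensen's inequality to each factor. Since $1+t^2\leq2(1+x^2)(1+(t-x)^2)$,
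$$|m(x\pm i)|\leq e\Big(\int|m\ph_n|^2d\omega_x\Big)^{1/2}\Big(\int|\ph_n|^{-1/8}d\omega_x\Big)^8\leq e\,n^9(1+x^2)^8\Vert m\ph_n\Vert.$$
Thus $m(z)(z+2i)^{-16}$, which is bounded and holomorphic on the strip $|\operatorname{Im}z|\leq1$, has modulus at most $e\,n^9\Vert m\ph_n\Vert$ on its boundary. The maximum principle gives the same bound on $\R$.
\end{proof}

This crude bound will only serve to discard very high frequencies. The others are handled block by block. For integers $J\geq n$ and $b$ such that $\log J\leq b\leq\sqrt n$, set
$$B_j=[jb,(j+1)b],\qquad \delta=\Big(\frac{\log J}b\Big)^{1/2},\qquad d=\lceil40\log J\rceil.$$

\begin{proposition}\label{prop:blocks}
Under \eqref{Hf}, with probability at least $1-C/n$, the following holds for all such $J$ and $b$, all $-J^{30}\leq j<J^{30}$ and all complex polynomials $p$ of degree less than $d$:
\begin{align}
\sup_{t\in B_j}\Big|\int_{jb}^t\big(n|Z|^2-1\big)\Big|&\leq C\delta b,\label{eq:quad}\\
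\Big|\int_{B_j}p\ph\bar Z\Big|&\leq C\delta\sqrt{b/n}\;\Vert p\ph\Vert_{B_j}.\label{eq:lin}
\end{align}
\end{proposition}

\begin{proof}
We use Talagrand's inequality in the form of \cite[Theorems 1.1 and 1.2]{KR05}. If $W=\sup_\psi\sum_i\psi(X_i)$, over a countable class of centered functions bounded by $a$ and with variance at most $\sigma^2$, then
$$\PP\big(|W-\E W|>\sqrt{2vx}+3ax\big)\leq2e^{-x},\qquad v=n\sigma^2+2a\,\E W,\quad x>0.$$
Let $I$ be an interval of length at most $b$, and $\Pi$ the orthogonal projection on a closed subspace $H$ of $L^2(I)$. Then $W=n\Vert\Pi Z\Vert_I$ is such a supremum. The class consists of the centered versions of $x\mapsto\operatorname{Re}\int_Ie^{itx}\bar u(t)dt$, for $u$ in a countable dense subset of the unit ball of $H$. We may take $a=2\sqrt b$ and, by Plancherel's identity, $\sigma^2=2\pi M$. As $\E W\leq\sqrt{nb}$ and $b\leq\sqrt n$, we have $v\leq Cn$, and integrating the tail shows that $\operatorname{Var}W\leq Cn$. Take $x=33\log J$, so that $bx\leq33n$. With probability at least $1-2J^{-33}$,
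\begin{equation}\label{eq:tal}\Big|\,\Vert\Pi Z\Vert_I-\big(\E\Vert\Pi Z\Vert_I^2\big)^{1/2}\Big|\leq C\sqrt{\log J/n}=C\delta\sqrt{b/n}.\end{equation}

For $H=L^2(I)$ we have $n\E\Vert Z\Vert_I^2=|I|-\Vert\ph\Vert_I^2$. Since $\delta\leq1\leq\delta b$, applying \eqref{eq:tal} to $I=[jb,t]$ proves \eqref{eq:quad} for integer $t$. The other values of $t$ follow by monotonicity of $\int_{jb}^t|Z|^2$. For $I=B_j$ and $H=\{p\ph:\deg p<d\}$, expanding in an orthonormal basis and using Plancherel's identity again gives $\E\Vert\Pi Z\Vert_I^2\leq2\pi Md/n$, whence \eqref{eq:lin}. For a given $J$, we have used \eqref{eq:tal} at most $4J^{31}$ times. The total probability of failure is thus at most $\sum_{J\geq n}8J^{-2}\leq C/n$.
\end{proof}

Let $\Omega_n$ be the event on which the conclusions of both propositions hold. The rest of this section is deterministic and takes place on $\Omega_n$. We call $(h,J,\eps)$ \emph{admissible} if $J$ is an integer and
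\begin{equation}\label{eq:adm} h\geq n^{-1/2},\qquad J\geq n,\qquad C_0\sqrt{h\log J}\leq\eps\leq1.\end{equation}
Here $C_0\geq4$ is a large enough constant depending on $M$ only, and the constants $c,C$ of this section do not depend on it. Given an admissible triple, we take $b=\lfloor1/(8h)\rfloor$. Then $\log J\leq1/(16h)\leq b\leq\sqrt n$, $\delta\leq4\eps/C_0$ and $\eps b\geq1$. Define
$$S_j=\Vert\ph\Vert_{B_j}^2,\qquad R(y)=\sum_{-J\leq j<J}\min\Big(S_j,\frac{yb}n\Big),\qquad\tau=\int_{|t|>Jb}|\ph|^2.$$
A block $B_j$ with $-J\leq j<J$ is \emph{active} if $n\Vert\ph_n\Vert_{B_j}^2\geq(1+\eps)b$. Let $\mathcal A$ be the union of the active blocks. We estimate $\langle\hat f[L],f\rangle$ by
\begin{equation}\label{eq:ell}\ell(L)=\frac1{2\pi}\int_{\mathcal A}m(t)\Big(|\ph_n(t)|^2-\frac1n\Big)dt,\end{equation}
which is real because $\mathcal A$ is symmetric. The next result bounds the error of this estimate from above, and the ISE from below, on the whole of $\LL_h$.

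\begin{proposition}\label{prop:key}
Assume \eqref{Hf} and $n\geq n_0(M)$. On $\Omega_n$, for every admissible $(h,J,\eps)$ and every $L\in\LL_h$,
\begin{equation}\label{eq:upper}\big|\ell(L)-\langle\hat f[L],f\rangle\big|\leq\sqrt\Delta\;\Vert\hat f[L]\Vert,\qquad\Delta:=C\big(\eps R(\eps)+\tau+J^{-6}\big).\end{equation}
If moreover $\int L=1$, then
\begin{equation}\label{eq:floor}\ISE(\hat f[L])\geq c\big(R(1)+b/n\big).\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: block energies.} Let $-J^{30}\leq j<J^{30}$. By \eqref{eq:lin} with $p=1$, $2n|\int_{B_j}\ph\bar Z|\leq nS_j/2+C\delta^2b$. Together with \eqref{eq:quad}, this gives, for $C_0$ large,
\begin{equation}\label{eq:energy}\frac b2\leq n\Vert Z\Vert_{B_j}^2\leq\frac{3b}2,\qquad\Big|n\Vert\ph_n\Vert_{B_j}^2-nS_j-b\Big|\leq\frac{nS_j}2+\frac{\eps b}2.\end{equation}
In particular $n\Vert\ph_n\Vert_{B_j}^2\geq b/2$ and, for $-J\leq j<J$,
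\begin{equation}\label{eq:active} S_j\geq\frac{\eps b}{3n}\ \text{ if $B_j$ is active},\qquad S_j\leq\frac{3\eps b}n\ \text{ otherwise}.\end{equation}
Let $G$ be bounded on $\R$ and entire of exponential type at most $4h$. By Bernstein's inequality, its Taylor polynomial of degree $d-1$ at the center of $B_j$ approximates it on $B_j$ within $(2hb)^d\Vert G\Vert_\infty\leq J^{-40}\Vert G\Vert_\infty$. Since $\Vert\ph\Vert$ and $\Vert Z\Vert_{B_j}$ are bounded, \eqref{eq:lin} implies
\begin{equation}\label{eq:G}\Big|\int_{B_j}G\ph\bar Z\Big|\leq C\delta\sqrt{b/n}\;\Vert G\ph\Vert_{B_j}+CJ^{-40}\Vert G\Vert_\infty.\end{equation}

\emph{Step 2: localization.} Set
$$\chi(t)=\Big(\frac{\sin(t/J^4)}{t/J^4}\Big)^{20},\qquad g=m\chi,\qquad U=[-bJ^{30},bJ^{30}].$$
We have $0\leq\chi\leq1$, and $1-\chi\leq4J^{-5}\leq1/2$ on $[-Jb,Jb]$ because $Jb\leq J^{3/2}$. As $20J^{-4}\leq h$, the functions $\chi$, $g$ and $\bar g$ are restrictions to $\R$ of entire functions of type at most $2h$. By Proposition~\ref{prop:cancel},
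\begin{equation}\label{eq:tail}\Vert g\Vert_{\R\setminus U}^2\leq Cn^{18}J^{160}\Vert m\ph_n\Vert^2\int_{J^{30}}^\infty t^{-8}dt\leq CJ^{-32}\Vert m\ph_n\Vert^2.\end{equation}
We now argue as for the Plancherel--P\'olya sampling inequalities. Let $\mu_j=\sup_{B_j}|g|$ and $v_j=\int_{B_j}|g'|$, so that $\mu_j\leq\inf_{B_j}|g|+v_j$. The inequalities of Cauchy--Schwarz and Bernstein give
\begin{equation}\label{eq:PP}\Big(b\sum_jv_j^2\Big)^{1/2}\leq b\Vert g'\Vert\leq\frac14\Vert g\Vert,\qquad\Big(b\sum_j\mu_j^2\Big)^{1/2}\leq\frac54\Vert g\Vert.\end{equation}
Let $Y$ be either $\ph_n$ or $Z$. By Step 1, $b\inf_{B_j}|g|^2\leq2n\Vert gY\Vert_{B_j}^2$ whenever $B_j\subset U$. Hence $\Vert g\Vert_U\leq\sqrt{2n}\Vert gY\Vert_U+\Vert g\Vert/4$ and, by \eqref{eq:tail},
\begin{equation}\label{eq:frame}\Vert g\Vert\leq2\sqrt n\,\Vert gY\Vert_U+CJ^{-16}\Vert m\ph_n\Vert.\end{equation}
On the other hand, \eqref{eq:energy} and \eqref{eq:PP} show that $\Vert gZ\Vert_U\leq C\Vert g\Vert/\sqrt n$ and $\Vert g\Vert_\infty\leq C\Vert g\Vert$. Taking $Y=\ph_n$ in \eqref{eq:frame} and writing $\ph=\ph_n-Z$, we obtain
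\begin{equation}\label{eq:norms}\Vert g\Vert+\Vert g\Vert_\infty\leq C\sqrt n\,\Vert m\ph_n\Vert,\qquad\Vert g\ph\Vert_U\leq C\Vert m\ph_n\Vert.\end{equation}

\emph{Step 3: proof of \eqref{eq:upper}.} By homogeneity we may assume $\Vert m\ph_n\Vert=1$. We have to bound $\int m\psi$, where
$$\psi=\ph_n\bar\ph-\mathbf 1_{\mathcal A}\big(|\ph_n|^2-1/n\big).$$
The region $|t|>Jb$ contributes at most $\sqrt\tau$. On $[-Jb,Jb]$ we have $|\psi|\leq2$ and $|m-g|\leq8J^{-5}|g|$, so replacing $m$ by $g$ costs at most $CJ^{-5}\sqrt{Jb}\,\Vert g\Vert\leq CJ^{-3}$. Put
$$a_j=\Vert g\ph\Vert_{B_j}+\sqrt{b/n}\,(\mu_j+v_j).$$
By \eqref{eq:PP} and \eqref{eq:norms}, $\sum_{-J\leq j<J}a_j^2\leq C$.

On an active block, $\psi=-\ph\bar Z-(|Z|^2-1/n)$. We apply \eqref{eq:G} to the first term, and integrate the second by parts using \eqref{eq:quad}. This gives
$$\Big|\int_{B_j}g\psi\Big|\leq C\delta\sqrt{b/n}\;a_j+CJ^{-39}.$$
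On an inactive block, $\psi=|\ph|^2+Z\bar\ph$, and \eqref{eq:G} with $G=\bar g$ gives
$$\Big|\int_{B_j}g\psi\Big|\leq\mu_jS_j+C\delta\sqrt{b/n}\;\mu_j\sqrt{S_j}+CJ^{-39}.$$
In view of \eqref{eq:active} and $\delta\leq\eps\leq1$, both bounds are at most
$$Ca_j\sqrt{\eps\min(S_j,\eps b/n)}+CJ^{-39}.$$
Summing over $-J\leq j<J$ with the Cauchy--Schwarz inequality proves \eqref{eq:upper}.

\emph{Step 4: proof of \eqref{eq:floor}.} Since $R(1)+b/n\leq2\pi M+1$, we may assume $\ISE(\hat f[L])\leq1$, so that $\Vert m\ph_n\Vert\leq C$. Let $\beta=\Vert(g-\chi)\ph\Vert_U$ and $G=(g-\chi)\bar g$. Then
$$2\pi\ISE(\hat f[L])\geq\Vert\chi(m\ph_n-\ph)\Vert_U^2=\beta^2+\Vert gZ\Vert_U^2+2\operatorname{Re}\int_UG\ph\bar Z.$$
By \eqref{eq:frame}, $\Vert gZ\Vert_U^2\geq\Vert g\Vert^2/(8n)-CJ^{-32}$. By \eqref{eq:norms}, $\Vert G\Vert_\infty\leq Cn$. Summing \eqref{eq:G} over the $2J^{30}$ blocks of $U$ and using \eqref{eq:PP}, we bound the last integral by $C\delta\beta\Vert g\Vert/\sqrt n+CJ^{-9}$. For $C_0$ large, it follows that
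$$\ISE(\hat f[L])\geq c\sum_{-J\leq j<J}\Big(\Vert(g-\chi)\ph\Vert_{B_j}^2+\frac bn\mu_j^2\Big)-CJ^{-9}.$$
The $j$th term is at least $S_j/16$ if $\mu_j\leq1/4$, since $\chi\geq1/2$ on $B_j$, and at least $b/(16n)$ otherwise. The sum is therefore at least $R(1)/16$. It is also at least $b/n$, because $\mu_0\geq g(0)=1$. The term $CJ^{-9}$ is absorbed for $n\geq n_0(M)$.
\end{proof}

\section{The average estimator}\label{sec:averaging}

The kernel is only required to satisfy
\begin{equation}\tag{\textbf{H}$_K$}\label{HK}\textstyle K\in\LL_1\quad\text{and}\quad\int K=1.\end{equation}
Any compact support reduces to this case by rescaling. Given bandwidths $h_1,\dots,h_k>0$ and $K_a=a^{-1}K(\cdot/a)$, we set
$$L_\lambda=\sum_{i=1}^k\lambda_iK_{h_i},\qquad\hat f_\lambda=\hat f[L_\lambda]=\sum_{i=1}^k\lambda_i\hat f[K_{h_i}].$$
The weights range over a non-empty polyhedral or compact subset $\Lambda$ of the hyperplane $\{\lambda^\top\mathbf 1=1\}$, the main case being the whole hyperplane. The oracle $\hat f^*$ minimizes $\ISE(\hat f_\lambda)$ over $\Lambda$. The average estimator is $\hat f_{AV}=\hat f_{\hat\lambda}$, where $\hat\lambda$ minimizes over $\Lambda$ the quadratic function
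\begin{equation}\label{eq:crit}\operatorname{Crit}(\lambda)=\Vert\hat f_\lambda\Vert^2-2\ell(L_\lambda).\end{equation}
Both minima are attained. Indeed, the $L_\lambda$ form a closed subset of a finite dimensional space, on which $L\mapsto\Vert\hat f[L]\Vert$ is a norm because $\ph_n$ has isolated zeros.

This criterion replaces the plug-in criterion of \cite{CLR18}, which involves $\int(f'')^2$ and has no meaning for the densities considered here. Up to terms of lower order, it is least-squares cross-validation written in the frequency domain, with the cross term restricted to $\mathcal A$. Removing noisy frequencies from cross-validation is an idea of \cite{Chi91}, and comparing the energy of a block with the noise level is the basis of blockwise methods, see \cite{Rig06,Efr08}.

The parameters in \eqref{eq:ell} can be chosen without any knowledge of $f$. We take
\begin{equation}\label{eq:tuning} h=\max(n^{-1/2},h_1,\dots,h_k),\quad\kappa=\log\frac1{h\log n},\quad J=\lceil n^\kappa\rceil,\quad\eps=\kappa\sqrt{h\log n},\end{equation}
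the weights being arbitrary if $\kappa<3$. For $s>0$, let $\mathcal S(s,M)$ be the set of densities satisfying \eqref{Hf} and $\int|t|^{2s}|\ph(t)|^2dt\leq M$.

\begin{theorem}\label{th:main}
Let $f\in\mathcal S(s,M)$ for some $s>0$. There exist constants $C=C(M)$ and $\kappa_0=\kappa_0(s,M)$ such that, with probability at least $1-C/n$,
$$\ISE(\hat f_{AV})\leq(1+C\eps)\ISE(\hat f^*)$$
simultaneously for all kernels satisfying \eqref{HK}, all $k\geq1$, all bandwidths with $\kappa\geq\kappa_0$ and all convex $\Lambda$. In particular, for any number of data-driven bandwidths such that $\max_ih_i=o_p(1/\log n)$,
$$\ISE(\hat f_{AV})=\ISE(\hat f^*)\big(1+o_p(1)\big).$$
\end{theorem}

\begin{proof}
Increasing $C$ if necessary, we may assume $n\geq n_0(M)$. We work on $\Omega_n$, at first with any admissible triple such that $h\geq\max_ih_i$. Let $\lambda^*$ be the weights of the oracle and $u=\hat f_{AV}-\hat f^*$. We have
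$$\ISE(\hat f_\lambda)=\operatorname{Crit}(\lambda)+\Vert f\Vert^2+2\big(\ell(L_\lambda)-\langle\hat f_\lambda,f\rangle\big).$$
Applying \eqref{eq:upper} to $L_{\hat\lambda}-L_{\lambda^*}\in\LL_h$ yields
\begin{equation}\label{eq:basic}\ISE(\hat f_{AV})-\ISE(\hat f^*)\leq\operatorname{Crit}(\hat\lambda)-\operatorname{Crit}(\lambda^*)+2\sqrt\Delta\,\Vert u\Vert.\end{equation}
As $\Lambda$ is convex, the first order condition at $\hat\lambda$ gives $\operatorname{Crit}(\lambda^*)-\operatorname{Crit}(\hat\lambda)\geq\Vert u\Vert^2$. Therefore
\begin{equation}\label{eq:oracle}\ISE(\hat f_{AV})-\ISE(\hat f^*)\leq\Delta=C\big(\eps R(\eps)+\tau+J^{-6}\big).\end{equation}
If $J\geq n^{1/(2s)}$, then $\tau\leq MJ^{-2s}\leq M/n$. Since $R(\eps)\leq R(1)$ and $\eps b\geq1$, we deduce from \eqref{eq:floor}, applied to $L_{\lambda^*}$, that
\begin{equation}\label{eq:ratio}\Delta\leq C\eps\big(R(1)+b/n\big)\leq C\eps\ISE(\hat f^*).\end{equation}

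Now consider \eqref{eq:tuning} with $\kappa\geq\kappa_0:=\max(2C_0^2,1/(2s))$. We have $J\geq\max(n,n^{1/(2s)})$, $\eps=\kappa e^{-\kappa/2}\leq1$ and $h\log J\leq2\kappa h\log n=2\eps^2/\kappa$. The triple is thus admissible, and \eqref{eq:oracle} and \eqref{eq:ratio} prove the first claim. If $\max_ih_i=o_p(1/\log n)$, then $\kappa\to\infty$ and $\eps\to0$ in probability, which proves the second.
\end{proof}

\begin{remark}
The assumptions of \cite[Theorem 3.1]{CLR18} imply those of Theorem~\ref{th:main}, with $s=2$ and $\max_ih_i=O_p(n^{-1/5})$. Values $s<1/2$ allow for jumps, and cover every density of bounded variation. Since $\Omega_n$ does not depend on the initial estimators, their number may exceed $n$, and the bandwidths may coincide, be of different orders or have no deterministic equivalent. The proof is unchanged if each estimator has its own, possibly data-driven, kernel satisfying \eqref{HK}.
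\end{remark}

Convexity of $\Lambda$ only affects the error term. Without it, \eqref{eq:basic} and the triangle inequality for $\Vert u\Vert$ give $\ISE(\hat f_{AV})^{1/2}\leq\ISE(\hat f^*)^{1/2}+2\sqrt\Delta$, so the theorem holds with $\sqrt\eps$ in place of $\eps$.

A mild constraint on the weights also brings the Gaussian kernel within reach. Suppose that $\min_ih_i\geq n^{-a}$ for a fixed $a>0$, that $\max_ih_i=o_p(\log^{-2}n)$ and that $\sum_i|\lambda_i|\leq n^a$ on $\Lambda$. Restricting the Gaussian kernel to $[-\log n,\log n]$ and renormalizing it changes $\hat f_\lambda$ by $o(n^{-1/2})$ in $L^2$, uniformly on $\Lambda$. This is negligible by \eqref{eq:floor}, so the weights computed from the truncated kernel are efficient for the Gaussian one, whatever $k$ is.

We turn to the size of the error term, for parameters tuned to the class $\mathcal S(s,M)$.

\begin{proposition}\label{prop:rate}
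Assume $f\in\mathcal S(s,M)$ and \eqref{HK}, and let $\Lambda$ be convex. Take $h$ as in \eqref{eq:tuning}, $J=\lceil n^{\max(1,1/(2s))}\rceil$ and $\eps=C_0\sqrt{h\log J}$. There is $C=C(s,M)$ such that, with probability at least $1-C/n$, for all $k$ and all bandwidths for which $\eps\leq1$,
\begin{align*}
\ISE(\hat f_{AV})&\leq\big(1+C\sqrt{h\log n}\,\big)\ISE(\hat f^*),\\
\ISE(\hat f_{AV})&\leq\ISE(\hat f^*)+C(h\log n)^{\frac{4s+1}{4s+2}}\,n^{-\frac{2s}{2s+1}}+C\,\frac{\log n}n.
\end{align*}
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:oracle} and \eqref{eq:ratio}. For every integer $i\geq1$, we have $R(\eps)\leq2i\eps b/n+M(ib)^{-2s}$. The choice $i=\lceil b^{-1}(n/\eps)^{1/(2s+1)}\rceil$ gives
$$\eps R(\eps)\leq2\eps^2b/n+C\eps^{\frac{4s+1}{2s+1}}n^{-\frac{2s}{2s+1}}.$$
Since $\eps^2b\leq C\log n$ and $\tau+J^{-6}\leq C/n$, the second bound follows from \eqref{eq:oracle}.
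\end{proof}

For $s=2$ and $\max_ih_i=O_p(n^{-1/5})$, we obtain, regardless of $k$,
\begin{equation}\label{eq:4950}\ISE(\hat f_{AV})=\ISE(\hat f^*)+O_p\big(n^{-49/50}(\log n)^{9/10}\big).\end{equation}
The remainder of \cite{RT07}, at best of order $k/n$, is smaller when $k$ is below about $n^{1/50}$, but it refers to the oracle of the training sample and grows with $k$. For a fixed number of deterministic bandwidths, \cite[Proposition 3.3]{CLR18} states a remainder $O_p(n^{-6/5})$. We do not take it as a benchmark, since its proof treats the ISE of each initial estimator as deterministic up to $O_p(n^{-6/5})$, whereas this ISE fluctuates at the order $n^{-9/10}$ (\cite{Hal84}).

\section{Lower bounds}\label{sec:lower}

In this section $\Lambda$ is the whole hyperplane, and the initial estimators belong to one of two deterministic collections:
\begin{itemize}
\item[(B)] $K(x)$ is proportional to $(1-x^2)^p\,\mathbf 1_{|x|\leq1}$ for an integer $p\geq0$, and $h_i=ih/k$ for a given sequence $h=h(n)$;
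\item[(G)] $K$ is the Gaussian kernel and $h_i=(1+i/k)n^{-1/5}$.
\end{itemize}
Collection (B) includes the uniform, Epanechnikov, biweight and triweight kernels. The proof below combines random sign perturbations, as in Ingster's lower bounds for nonparametric tests, with Fano's inequality.

\begin{theorem}\label{th:lower}
Let $s>0$, $M\geq1$ and $\alpha>0$. In each of the cases below there is $c>0$ with the following property. For all large $n$ there is $k$ such that, for any measurable choice of weights $\tilde\lambda\in\Lambda$, some $f\in\mathcal S(s,M)$ satisfies the stated inequality with probability at least $1/3$.
\begin{itemize}
\item[(i)] For (B), if $h\geq n^{-\alpha}$ and $\alpha<1/(3s+1)$,
$$\ISE(\hat f_{\tilde\lambda})\geq\big(1+c\min(1,\sqrt{h\log n}\,)\big)\ISE(\hat f^*).$$
\item[(ii)] For (B), if $h\to0$, $h\geq n^{-\alpha}$ and $\alpha<2/(4s+1)$,
$$\ISE(\hat f_{\tilde\lambda})\geq\ISE(\hat f^*)+c\,h^{\frac{4s+1}{4s+2}}\,n^{-\frac{2s}{2s+1}}.$$
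\item[(iii)] For (G), $\ISE(\hat f_{\tilde\lambda})\geq(1+c)\ISE(\hat f^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants may now depend on $s$ and $\alpha$. We use the notation $\hat f[L]$ for any $L\in L^2(\R)$, and note that $\Vert\hat f[L]\Vert\leq\Vert L\Vert$.

\emph{Step 1: approximation.} Fix $n$. Let $L$ be even and square integrable, supported in $[-h,h]$ in case (B) and compactly supported in case (G). We claim that, as $k\to\infty$, $L$ is a limit in $L^2$ of combinations $\sum_i\lambda_iK_{h_i}$ with $\sum_i\lambda_i=\int L$. Since $a\mapsto K_a$ is continuous in $L^2$, it suffices to prove this with bandwidths ranging over the whole interval $(0,h]$, respectively $[n^{-1/5},2n^{-1/5}]$.

In case (B), if an even $u\in\LL_h$ is orthogonal to all these $K_a$, then $\int_0^y(y-v)^pu(\sqrt v)v^{-1/2}dv=0$ for $0<y\leq h^2$. Differentiating $p+1$ times gives $u=0$. The $K_a$ thus span a dense subspace of the even part of $\LL_h$. As the integral is continuous on $\LL_h$, the sum of the weights can be adjusted with a vanishing multiple of $K_h$.

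In case (G), let an even $u\in L^2(\R)$ be orthogonal to all differences $K_a-K_{a'}$. The function $y\mapsto\int_0^\infty e^{-yt^2}\F u(t)dt$ is analytic on $(0,\infty)$, constant on an interval, and tends to zero at infinity. It is therefore zero, and $u=0$ by injectivity of the Laplace transform. The differences thus span a dense subspace of the even part of $L^2(\R)$. Approximating $L-(\int L)K_a$ proves the claim.

\emph{Step 2: a prior.} Let $w_0$ be an even $C^\infty$ density supported in $[-1/2,1/2]$. Let $w$ be its convolution with the uniform density on $[-\pi/q,\pi/q]$, where the integer $q\geq7$ is fixed so large that
\begin{equation}\label{eq:leak}\sum_{l\in\mathbb Z\setminus\{0\}}\ \sup_{|v|\leq1}|\F w(v+ql)|\leq0.01.\end{equation}
This is possible since $|\F w|\leq|\F w_0|$. Note that $w$ is an even density on $[-1,1]$, so that $0.54\leq\cos1\leq\F w\leq1$ on $[-1,1]$, and that $\F w(ql)=0$ for every integer $l\neq0$.

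Consider integers $b,N,Q$ depending on $n$, and put $\rho=\frac1{10}(\log Q/b)^{1/2}$ and $D=3qbNQ$. We require $b\geq1/h$ in case (B), and
\begin{equation}\label{eq:cond} b\to\infty,\qquad NQ\geq n^{c_1},\qquad Q\geq Q_0,\qquad\rho\leq1,\qquad\rho Nb/n\leq D^{-2s},\end{equation}
for some $c_1>0$ and a large absolute integer $Q_0$.

Let $f_0$ be the density with $\F f_0(t)=(1-2|t|)_+$. It is bounded by $1/(4\pi)$, and the functions $\sqrt2\cos(jx)$, $j\geq1$, are centered and orthonormal under $f_0$. Draw $\theta_1,\dots,\theta_N$ independently, with $\theta_r$ uniform on $\{(N+r-1)Q+1,\dots,(N+r)Q\}$. With independent uniform signs $\xi_{r,l}$, set
$$G(x)=\sqrt{\frac{2\rho}n}\sum_{r=1}^N\sum_{l=0}^{b-1}\xi_{r,l}\cos\big((qb\theta_r+l)x\big),\qquad u=f_0G,\qquad f=f_0+u.$$
The trigonometric polynomial $G$ has degree at most $D$. By Bernstein's inequality, $\Vert G\Vert_\infty$ is at most twice the maximum of $|G|$ over $8D$ equally spaced points of a period. Hoeffding's inequality and \eqref{eq:cond} then give $\PP(\Vert G\Vert_\infty>1\mid\theta)\leq16D\exp(-D^{2s}/16)\leq1/2$ for large $n$. Given $\theta$, we condition the signs on $\Vert G\Vert_\infty\leq1$, so that $f$ is a density bounded by one.

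The transform $\F u$ is a sum of multiples of disjointly supported translates of $\F f_0$. Hence
$$\sigma^2:=\Vert u\Vert^2=\frac{\rho Nb}{6\pi n}.$$
The part of $u$ with index $r$ has squared norm $\sigma^2/N$ and spectrum in $I_{\theta_r}$, where $I_j=\{t:||t|-qbj|\leq b\}$. These sets are disjoint from each other and from the spectrum of $f_0$. Finally, $\int|t|^{2s}|\F f|^2\leq1/3+D^{2s}\rho Nb/(3n)\leq1$, so $f\in\mathcal S(s,M)$.

\emph{Step 3: $\theta$ cannot be recovered.} Let $X$ be a sample of size $n$ from $f$. Given $X$, draw $(\theta',f')$ from the posterior distribution, independently of $(\theta,f)$, and let $u'=f'-f_0$. Then $(\theta',f',X)$ has the same law as $(\theta,f,X)$.

Let $P_\theta$ be the law of $X$ given $\theta$, and $P_0$ the law of a sample from $f_0$. With $G_1,G_2$ independent copies of $G$ given $\theta$,
$$\int\Big(\frac{dP_\theta}{dP_0}\Big)^2dP_0=\E\Big(1+\int G_1G_2f_0\Big)^n\leq4(\cosh\rho)^{Nb}\leq4e^{Nb\rho^2/2}.$$
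Here we used $0\leq1+y\leq e^y$ for $y\geq-1$, and the factor $4$ accounts for removing the conditioning on the signs. The mutual information between $\theta$ and $X$ is at most the largest Kullback--Leibler divergence of $P_\theta$ from $P_0$. By Jensen's inequality, it is therefore at most $\mathcal I=\log4+N(\log Q)/200$.

The prior probability that $\theta$ agrees with a fixed vector in at least $N/4$ coordinates is at most $2^NQ^{-N/4}\leq Q^{-N/8}$. For $Q_0$ large, Fano's inequality gives
\begin{equation}\label{eq:fano}\PP\big(\#\{r:\theta_r=\theta'_r\}\geq N/4\big)\leq\frac{\mathcal I+\log2}{N(\log Q)/8}\leq0.05.\end{equation}

\emph{Step 4: the oracles of $f$ and $f'$ are far apart.} For $j\geq1$, let $T_j(x)=2b\,w(bx)\cos(qbjx)$, and let $T_\theta=\sum_rT_{\theta_r}$. These functions are even and belong to $\LL_{1/b}$. They have integral zero, since
$$\F T_j(t)=\F w(t/b-qj)+\F w(t/b+qj).$$
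By \eqref{eq:leak}, on $I_j$ we have $0.53\leq\F T_\theta\leq1.01$ if $j$ is one of the $\theta_r$, and $|\F T_\theta|\leq0.01$ otherwise. Outside the event in \eqref{eq:fano}, it follows that
\begin{equation}\label{eq:sep}\langle T_\theta*f,u\rangle\geq0.53\,\sigma^2,\qquad\langle T_\theta*f',u'\rangle\leq0.26\,\sigma^2.\end{equation}

To replace the convolutions by $\hat f[T_\theta]$, consider $W(f)=\sum_{j\geq1}|\langle\hat f[T_j]-T_j*f,u\rangle|$. Given $f$, the $j$th inner product is a centered empirical mean with variance at most $\Vert T_j*u\Vert^2/n$. By \eqref{eq:leak},
$$\E W(f)\leq\frac1{\sqrt n}\sum_{r=1}^N\sum_{j\geq1}\sup_{I_{\theta_r}}|\F T_j|\,\frac\sigma{\sqrt N}\leq1.01\,\sigma\sqrt{\frac Nn}=o(\sigma^2),$$
because $\rho b\to\infty$. The variable $W(f')$, defined with $f'$ and $u'$, has the same law. With \eqref{eq:sep}, we get with probability at least $0.95-o(1)$
$$\langle\hat f[T_\theta],f-f'\rangle\geq0.27\,\sigma^2-W(f)-W(f')\geq\sigma^2/4.$$

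Next, $\Vert\F T_\theta\Vert_\infty\leq C$ and $\int|\F T_\theta|\leq CNb$, so that $\Vert T_\theta\Vert^2\leq CNb$. Since $\theta_r>NQ\geq n^{c_1}$ and $\F w$ decays faster than any power, $\Vert T_\theta*f_0\Vert^2\leq1/n$ for large $n$. Consequently
$$\E\Vert\hat f[T_\theta]\Vert^2\leq\E\big(\Vert T_\theta*f\Vert^2+\Vert T_\theta\Vert^2/n\big)\leq CNb/n.$$
By Step 1, for $k$ large, each of the finitely many $T_\theta$ is within $\sigma/16$ of a combination $\tilde T_\theta$ of the $K_{h_i}$ whose weights sum to zero. As $\Vert f-f'\Vert\leq2\sigma$, Markov's inequality shows that, with probability at least $0.9$,
$$\langle\hat f[\tilde T_\theta],f-f'\rangle\geq\sigma^2/8\qquad\text{and}\qquad\Vert\hat f[\tilde T_\theta]\Vert^2\leq CNb/n.$$

The oracles of $f$ and $f'$ are their orthogonal projections on the same affine space $\{\hat f_\lambda:\lambda\in\Lambda\}$, whose direction contains $\hat f[\tilde T_\theta]$. On the above event, their squared distance is thus at least $c\sigma^4n/(Nb)$, which is of order $\rho^2Nb/n$. The estimator $\hat f_{\tilde\lambda}$ is at least half this distance away from one of them. Moreover, $\ISE(\hat f_{\tilde\lambda})-\ISE(\hat f^*)=\Vert\hat f_{\tilde\lambda}-\hat f^*\Vert^2$ by Pythagoras' theorem. Since $(f,X)$ and $(f',X)$ have the same law, we conclude that, under the prior,
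\begin{equation}\label{eq:excess}\PP\big(\ISE(\hat f_{\tilde\lambda})-\ISE(\hat f^*)\geq c\rho^2Nb/n\big)\geq0.45.\end{equation}

\emph{Step 5: choice of the parameters.} For (ii), take $b=\lceil1/h\rceil$, $Q=Q_0$ and $N=\lfloor c_2b^{-1}(n/\rho)^{1/(2s+1)}\rfloor$, so that $\rho\asymp\sqrt h$. The last condition in \eqref{eq:cond} holds for $c_2$ small, and $N$ exceeds a positive power of $n$ because $\alpha<2/(4s+1)$. Then \eqref{eq:excess} is the desired bound.

For (i), take $b=\lceil\max(1/h,\log n)\rceil$. For (iii), take $b=\lceil\log n\rceil$ and argue with any $\alpha<1/(3s+1)$. In both cases let $Q=\lceil n^\gamma\rceil$ and $N=\lceil n^\gamma/\rho\rceil$, where $\gamma>0$ satisfies $(3s+1)\alpha+(4s+1)\gamma<1$. Then $\rho\asymp(\log n/b)^{1/2}$, and \eqref{eq:cond} holds because
$$D^{2s}\rho Nb/n\leq Cb^{3s+1}n^{(4s+1)\gamma-1}\to0.$$
It remains to bound the error of the oracle. Fix an even kernel $\tilde K\in\LL_1$ with $|1-\F\tilde K(t)|\leq C\min(1,|t|^\nu)$, where $2\nu\gamma\geq1$; any kernel of high enough order will do. With $a=1/(\rho Nb)\leq n^{-\gamma}/b$,
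$$\E\ISE(\hat f[\tilde K_a])\leq C\Big(a^{2\nu}+\sigma^2+\frac1{na}\Big)\leq C\rho Nb/n.$$
By Step 1, $\tilde K_a$ is within $n^{-1/2}$ of some $L_\lambda$ with $\lambda\in\Lambda$ when $k$ is large. Hence $\ISE(\hat f^*)\leq C\rho Nb/n$ with probability at least $0.9$. Combined with \eqref{eq:excess}, this gives $\ISE(\hat f_{\tilde\lambda})\geq(1+c\rho)\ISE(\hat f^*)$ with probability at least $0.35$.

In all three cases, a bound on the probability under the prior holds for at least one density in its support.
\end{proof}

By (i), no choice of weights is efficient uniformly over $\mathcal S(s,M)$ and $k$ when $h\log n$ stays away from zero, however large $s$ is. The bandwidth condition of Theorem~\ref{th:main} is therefore sharp. Part (i) also shows that the relative error $\sqrt{h\log n}$ of Proposition~\ref{prop:rate} has the optimal order, logarithm included, for $h\geq n^{-\alpha}$ with $\alpha<\min(1/2,1/(3s+1))$. Part (ii) applies to $s=2$ and $h=n^{-1/5}$, since $1/5<2/9$, so the exponent $49/50$ in \eqref{eq:4950} cannot be improved. We do not know the exact power of the logarithm there. Finally, by (iii), the compact support cannot be dropped when both $k$ and the weights are unrestricted, even if all bandwidths are of order $n^{-1/5}$. These conclusions are minimax statements, in which the least favorable density depends on $n$.

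\begin{thebibliography}{HJNO18}

\bibitem[Boa54]{Boa54} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[BY19]{BY19} P.~C. Bellec and D.~Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

\bibitem[Chi91]{Chi91} S.-T. Chiu. Bandwidth selection for kernel density estimation. \emph{Ann. Statist.}, 19:1883--1905, 1991.

\bibitem[CLR18]{CLR18} O.~Chernova, F.~Lavancier and P.~Rochet. Averaging of density kernel estimators. arXiv:1802.09370, 2018.

\bibitem[Dal05]{Dal05} C.~Dalelane. Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382, 2005.

\bibitem[Efr08]{Efr08} S.~Efromovich. Adaptive estimation of and oracle inequalities for probability densities and characteristic functions. \emph{Ann. Statist.}, 36:1127--1155, 2008.

\bibitem[Hal84]{Hal84} P.~Hall. Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.}, 14:1--16, 1984.

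\bibitem[HJNO18]{HJNO18} Z.~Harchaoui, A.~Juditsky, A.~Nemirovski and D.~Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028, 2018.

\bibitem[KR05]{KR05} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.}, 33:1060--1077, 2005.

\bibitem[LMR16]{LMR16} M.~Lerasle, N.~Magalh\~aes and P.~Reynaud-Bouret. Optimal kernel selection for density estimation. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016. arXiv:1511.02112.

\bibitem[Rig06]{Rig06} P.~Rigollet. Adaptive density estimation using the blockwise Stein method. \emph{Bernoulli}, 12:351--370, 2006.

\bibitem[RT07]{RT07} P.~Rigollet and A.~B. Tsybakov. Linear and convex aggregation of density estimators. \emph{Math. Methods Statist.}, 16:260--280, 2007.

\bibitem[Sto84]{Sto84} C.~J. Stone. An asymptotically optimal window selection rule for kernel density estimates. \emph{Ann. Statist.}, 12:1285--1297, 1984.

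\end{thebibliography}

\end{document}
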